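# When Rule Lists Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rules a probabilistic rule list needs to approximate a regression function of $d$ features to within $\varepsilon$, where a rule is a conjunction of conditions "feature $\in$ set of values." A decision tree with the same conditions needs about $\varepsilon^{-d}$ leaves, even for logistic regression. We show that a rule list needs only $\varepsilon^{-1-o(1)}$ rules for every generalized additive model, in every fixed dimension. For a generic smooth function of $r\le d/2$ additive indices, the exponent is exactly $(r+1)/2$. For every twice continuously differentiable function it is at most $(d+1)/2$. For a general smooth function, the local exponent is determined up to an absolute constant factor by the rank of a matrix of feature interactions. We also find the tradeoff between the length of a list and the complexity of its conditions. Finally, we show that a maximum a posteriori Bayesian rule list, with a suitable pool of antecedents and prior, estimates additive models at a rate whose exponent does not depend on $d$.

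## 1. Introduction

The aim of this paper is to find out how much sparser the best rule list is than the best decision tree, on the regression functions that statisticians ordinarily use. Yang, Rudin and Seltzer (2016) found that optimized rule lists trade accuracy against size better than CART and C4.5 do. They credit the gain to global search, and they regard the two model classes as similar in capacity. If so, lists would inherit a serious weakness of trees. Even for a linear function of $d$ features, a tree needs about $\varepsilon^{-d}$ leaves to reach error $\varepsilon$, however well it is optimized (Tan, Agarwal and Yu, 2022).

We prove that lists do not inherit this weakness. The argument has five ingredients.

(i) A **short list for addition**. The sum of $d$ integers below $N$ is computed exactly by $N^{1+o(1)}$ rules. A tree needs $N^d$ leaves.

(ii) **Local linearization**. By nesting addition lists, we can evaluate nonlinear functions.

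(iii) **Matching lower bounds**. These show that the gain needs both ordered rules and set-valued conditions.

(iv) The **interaction rank** of a function. It plays the role for lists that the number of features plays for trees.

(v) A **risk bound** for the Bayesian Rule Lists objective. It shows that the gain survives estimation from noisy labels.

Table 1 gives a sample of the results. They are asymptotic as $\varepsilon\to0$, with the dimension fixed.

| Regression function | Leaves in the best tree | Rules in the best list |
|---|---|---|
| Generalized additive model | $\varepsilon^{-d}$ | $\varepsilon^{-1}$ |
| Generic smooth function of $r\le d/2$ indices | $\varepsilon^{-d}$ | $\varepsilon^{-(r+1)/2}$ |
| Any $C^2$ function | $\varepsilon^{-d}$ | at most $\varepsilon^{-(d+1)/2}$ |
| Smooth, interaction rank $\kappa$ (locally) | $\varepsilon^{-d}$ | between $\varepsilon^{-\kappa/2}$ and $\varepsilon^{-2\kappa-1}$ |

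*Table 1: Size needed for uniform error $\varepsilon$, up to factors $\varepsilon^{-o(1)}$, for functions that are nondegenerate in the sense of Section 2.*

## 2. Review of Rule Lists and Bayesian Rule Lists

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ with $d\ge2$. Unless stated otherwise, $\mathcal X=[0,1]^d$. All sets and functions are measurable, and $|A|$ denotes the Lebesgue measure of a set of feature values.

An *antecedent* is a product set $a=a^1\times\dots\times a^d$, that is, the conjunction of the conditions $x_i\in a^i$. This is the form of rule defined by Yang et al. (2016). Its *cardinality* is the number of $i$ with $a^i\ne\mathcal X_i$. A rule list with $m$ rules is a function

> **if** $x\in a_1$ **then** $\theta_1$, **else if** $x\in a_2$ **then** $\theta_2$, …, **else** $\theta_m$,

where $a_m=\mathcal X$ is the default rule. Rule $j$ *captures* $x$ if $j$ is the first index with $x\in a_j$. The points it captures form its *leaf*. A decision tree tests one condition $x_i\in A$ at each node, with $A$ arbitrary, so its leaves partition $\mathcal X$ into product sets.

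**Definition 1.** $L(f,\varepsilon)$ is the least number of rules in a list $h$ with $\sup|f-h|\le\varepsilon$. $L_k(f,\varepsilon)$ is the same quantity when every set $a_j^i$ must be a union of at most $k$ intervals.

A uniform bound holds under every distribution of the features. When $f(x)=P(y=1\mid x)$, the outputs can be clipped to $[0,1]$ without increasing the error.

A function is *additive* if it has the form $G(x)=\sum_i g_i(x_i)$. We call $f$ *nondegenerate* if it is $C^1$ near some interior point at which all $d$ partial derivatives are nonzero. "Smooth" means $C^\infty$. The letters $c,C$ denote positive constants that may depend on $d$ and $f$.

Bayesian Rule Lists (Letham et al., 2015) places a prior on lists of distinct antecedents from a finite pool $\mathcal A$. The number of non-default rules is Poisson$(\lambda)$, truncated at the size of the pool. The cardinality of each rule is Poisson$(\eta)$, truncated to the values still available. The antecedent is uniform among the unused ones of that cardinality. With uniform priors on the $\theta_j$, the likelihood of a list is

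$$W=\prod_j\int_0^1\theta^{n_{j,1}}(1-\theta)^{n_{j,0}}\,d\theta=\prod_j\frac{n_{j,0}!\,n_{j,1}!}{(n_{j,0}+n_{j,1}+1)!},$$

where $n_{j,y}$ counts the observations with label $y$ captured by rule $j$. A maximum a posteriori (MAP) list maximizes $\mathrm{Prior}\times W$. It predicts the posterior mean $(n_{j,1}+1)/(n_{j,0}+n_{j,1}+2)$ on leaf $j$.

## 3. Representation

All of our lists are assembled from one building block, which adds integers.

### 3.1 Expressing Addition as a Rule List

A product set on which $x_1+\dots+x_d$ is constant contains at most one point. A tree that adds integers therefore needs one leaf per input. In a list, an antecedent may contain many inputs with the wrong sum, provided that earlier rules have already captured them. Writing the inputs as vectors of digits, as Behrend (1946) did, lets us arrange this.

**Lemma 1.** *For integers $b\ge2$ and $\ell\ge1$, a list with at most $(db)^\ell(d\ell b^2)^{d-1}$ rules computes $x_1+\dots+x_d$ exactly on $\{0,\dots,b^\ell-1\}^d$. Hence $N\exp(O_d(\sqrt{\log N}))$ rules suffice on $\{0,\dots,N-1\}^d$, for every $N\ge2$.*

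**Proof.** Let $v(x_i)\in\{0,\dots,b-1\}^\ell$ be the vector of base-$b$ digits of $x_i$. For each $z\in\{0,\dots,d(b-1)\}^\ell$ and each choice of integers $0\le t_1,\dots,t_d<d\ell b^2$ with $\sum_i t_i=\|z\|^2$, form the rule

$$\textbf{if }\ \langle v(x_1),z\rangle=t_1\ \textbf{ and }\cdots\textbf{ and }\ \langle v(x_d),z\rangle=t_d\ \textbf{ then }\ \sum_{j=0}^{\ell-1}z_jb^j .$$

The number of rules is within the stated bound. Sort them by decreasing $\|z\|$, breaking ties arbitrarily.

Fix $x$ and let $V=\sum_i v(x_i)$. Then $x$ obeys the rule with $z=V$ and $t_i=\langle v(x_i),V\rangle$. So the rule that captures $x$ has $\|z\|\ge\|V\|$. Adding its $d$ conditions gives $\langle V,z\rangle=\|z\|^2$, and therefore

$$\|V-z\|^2=\|V\|^2-\|z\|^2\le0 .$$

Thus $z=V$, and the output is $\sum_ix_i$. Since every input obeys some rule, the last rule can serve as the default.

For the second claim, take $\ell=\lceil\sqrt{\log N}\rceil$ and $b=\lceil N^{1/\ell}\rceil$. Then $N\le b^\ell\le2^\ell N$ and $b\le2e^{\sqrt{\log N}}$. $\square$

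Some superlinear factor is unavoidable, already for $d=2$. A leaf of a list for $x_1+x_2$ has at most one point in each row and column of the $N\times N$ table. Suppose it has $s$ points. In the row of each one, $s-1$ other entries obey the same antecedent, and these must have been captured earlier. So the $i$-th entry captured in a row lies in a leaf with at most $i$ points. Summing the reciprocal leaf sizes over all entries shows that there are at least $N\sum_{i\le N}1/i\ge N\log N$ rules.

### 3.2 An Algebra for Nesting Lists

Two operations turn Lemma 1 into a general tool. The first runs a different list inside each leaf.

**Lemma 2.** *Suppose each rule of an $m$-rule list is assigned a list with at most $m'$ rules. Then there is a list with at most $mm'$ rules whose leaves are the intersections of each original leaf with the leaves of its assigned list.*

**Proof.** Replace each antecedent $a$ by $a\cap a'_1,a\cap a'_2,\dots$, where $a'_1,a'_2,\dots$ are the antecedents of its assigned list. These intersections are product sets. The last of them is $a$, so together they capture exactly what $a$ captured. $\square$

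The second operation improves an existing estimate of an additive function. Its cost depends only on the factor of improvement. Throughout, we write

$$\Lambda(t)=\exp\!\big(C_d\sqrt{\log 2t}\big)=t^{o(1)},$$

where $C_d$ is a sufficiently large constant depending only on $d$.

**Lemma 3.** *Let $G=\sum_ig_i(x_i)$ be additive on any product space. Let $\tau>0$ and $t\ge1$, and let $I$ be an interval of length at most $t\tau$. There is a list $h$ with at most $t\Lambda(t)$ rules such that $|h(x)-G(x)|\le\tau$ whenever $G(x)\in I$. Its conditions depend on $x_i$ only through $g_i(x_i)$.*

**Proof.** Let $K_i=\lfloor d\,g_i(x_i)/\tau\rfloor$ and $K=\sum_iK_i$, so that $0\le G-\tau K/d<\tau$. When $G(x)\in I$, the integer $K$ lies in a fixed set of $N=\lceil d(t+1)\rceil$ consecutive integers. It is then determined by its residue modulo $N$. Apply Lemma 1 to the residues of $K_1,\dots,K_d$. In each rule, recover $K$ from the computed sum and output $\tau K/d$. $\square$

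## 4. Theoretical Bounds on the Number of Rules

We first treat additive and $C^2$ functions, then models with several indices, and then general smooth functions. The proofs are in the appendices.

### 4.1 Upper Bound for Additive and Twice Differentiable Models

A grid approximates any Lipschitz function with $O(\varepsilon^{-d})$ cells. Allowing $k$ intervals in each condition shortens a list by almost a factor of $k^{d-1}$.

**Theorem 1.** *Let $0<\varepsilon\le1$ and let $k\ge1$ be an integer. Suppose that either*

(a) *$f=\psi\big(\sum_ig_i(x_i)\big)$ with $\psi,g_1,\dots,g_d$ Lipschitz, and $k\le\varepsilon^{-1}$; or*

(b) *$f\in C^2([0,1]^d)$ and $k\le\varepsilon^{-1/2}$.*

*Then*

$$L_k(f,\varepsilon)\le C\,\varepsilon^{-d}\,k^{-(d-1)}\Lambda(k).$$

*In particular, $L(f,\varepsilon)\le\varepsilon^{-1-o(1)}$ in case* (a), *and $L(f,\varepsilon)\le\varepsilon^{-(d+1)/2-o(1)}$ in case* (b).

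A nonconstant continuous function needs order $1/\varepsilon$ distinct output values. In case (a), the list therefore uses only $\varepsilon^{-o(1)}$ rules per necessary value. For $d\ge3$ the gain also persists if we charge for the conditions: the whole list contains at most $\varepsilon^{-2-o(1)}$ intervals.

### 4.2 Lower Bounds and Ablation

The next theorem shows that Theorem 1 is tight up to $\Lambda(k)$ for every $k$ in its range, even if the error is measured in mean square.

**Theorem 2.** *Let $f$ be nondegenerate, and let $\varepsilon>0$ be sufficiently small.*

(a) *A decision tree $h$ with $\int(f-h)^2\le\varepsilon^2$ has at least $c\,\varepsilon^{-d}$ leaves.*

(b) *For every $k\ge1$, a rule list $h$ with at most $k$ intervals per condition and $\int(f-h)^2\le\varepsilon^2$ has at least $c\,\varepsilon^{-d}k^{-(d-1)}$ rules of cardinality $d$.*

Part (a) says that set-valued conditions do not help a tree. Part (b) with $k=1$ says that ordering does not help if the conditions are single intervals. The gain comes from using the two together.

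Part (b) also puts a price on pre-mining only short antecedents. Lists whose antecedents all have cardinality below $d$ have error bounded away from zero, however long they are.

### 4.3 Models with Several Indices

**Theorem 3.** *Let $f=F(G_1,\dots,G_r)$, where the $G_j$ are additive functions on any product space. Suppose $(G_1,\dots,G_r)$ takes values in a compact box on which $\nabla F$ is Lipschitz. Then, for $0<\varepsilon\le1$,*

$$L(f,\varepsilon)\le C\,\varepsilon^{-(r+1)/2}\Lambda(1/\varepsilon)^{r+1},$$

*where $C$ depends only on $d$, $F$ and the box.*

No regularity is required of the $G_j$, and the features may be categorical.

### 4.4 Interaction Rank Bound

We now allow arbitrary conditions and ask which property of $f$ controls $L(f,\varepsilon)$. For sets of features $S$ and $T$, write $\nabla_Sf=(\partial_if)_{i\in S}$ and $H_{ST}=(\partial_i\partial_jf)_{i\in S,j\in T}$.

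**Definition 2.** The *interaction rank* $\kappa(x)$ of $f$ at $x$ is the largest rank of

$$B_{ST}(x)=\begin{pmatrix}0&(\nabla_Tf)^\top\\ \nabla_Sf&H_{ST}\end{pmatrix}$$

over all partitions of the features into two nonempty sets $S$ and $T$.

**Theorem 4.** *Let $f$ be smooth on $(0,1)^d$.*

(a) *For every point $x^0$ and every closed cube $Q\subset(0,1)^d$ centered at $x^0$, there is $c>0$ such that, for all small $\varepsilon$,*

$$L(f|_Q,\varepsilon)\ge c\,\varepsilon^{-\kappa(x^0)/2}.$$

(b) *There is a dense open set $U\subset(0,1)^d$, of full measure if $f$ is analytic, such that every $x^0\in U$ is the center of a cube $Q$ with*

$$L(f|_Q,\varepsilon)\le\varepsilon^{-2\kappa(x^0)-1-o(1)}.$$

Neither exponent involves $d$. Part (b) assumes no index structure. The proof derives the structure it needs from the rank condition alone.

For index models, part (a) matches Theorem 3.

**Corollary 1.** *In Theorem 3, let $\mathcal X=[0,1]^d$, and let $F$ and $G=(G_1,\dots,G_r)$ be smooth. Suppose that, at some interior point, the Jacobian of $G$ has two disjoint sets of $r$ linearly independent columns and*

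$$B_F=\begin{pmatrix}0&\nabla F^\top\\ \nabla F&\nabla^2F\end{pmatrix}$$

*is nonsingular. Then $L(f,\varepsilon)=\varepsilon^{-(r+1)/2+o(1)}$.*

**Proof.** Choose a partition $S,T$ that separates the two sets of columns, and let $J_S,J_T$ be the corresponding blocks of the Jacobian. Since the mixed derivatives of $G$ vanish,

$$B_{ST}=\mathrm{diag}(1,J_S)^\top B_F\,\mathrm{diag}(1,J_T).$$

This matrix has rank $r+1$. Apply Theorems 3 and 4(a). $\square$

### 4.5 Demonstrations of Theorem 4

**Demonstration 1.** A neural network with smooth activations and $r$ units in its first layer is a smooth function of $r$ linear indices. Whatever its depth, it is approximated by $\varepsilon^{-(r+1)/2-o(1)}$ rules. This is optimal under the two rank conditions of Corollary 1. Logistic regression is the case $r=1$.

**Demonstration 2.** In $f=\sum_{i<j}x_ix_j$, every pair of features interacts. However, $f=(G_1^2-G_2)/2$ with $G_1=\sum_ix_i$ and $G_2=\sum_ix_i^2$. Here $\det B_F=-1/4$, and the columns of the Jacobian are $(1,2x_i)$. So the exponent is exactly $3/2$ for every $d\ge4$.

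**Demonstration 3.** The function $f=\sum_{i<d}x_ix_{i+1}$ has far fewer interactions. But separating the odd features from the even ones gives $\kappa\ge\lfloor d/2\rfloor$. Every list for this function needs at least $c\,\varepsilon^{-\lfloor d/2\rfloor/2}$ rules.

## 5. Implications for Bayesian Rule Lists

Complicated conditions can overfit, so we must check that a short list is also a good estimate. Cut each feature into $N$ equal bins. Let $\mathcal A_N$ be the pool of all nonempty antecedents, other than $\mathcal X$, whose conditions are unions of bins. Let $M\le2^{dN}$ be the size of this pool.

**Theorem 5.** *Draw $n$ independent observations, with $x$ from any distribution $\mu$ on $[0,1]^d$ and $P(y=1\mid x)=f(x)$. Suppose $f$ is bounded away from $0$ and $1$ and has the form in Theorem 3, with Lipschitz indices. Use the pool $\mathcal A_N$, a fixed $\eta>0$, and*

$$N=\lceil n^{2/(r+7)}\rceil,\qquad\lambda=\big(2M(n+1)^2\big)^{-2}.$$

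*Then the MAP list $\hat f$ satisfies*

$$\mathbb E\int(\hat f-f)^2\,d\mu\le n^{-4/(r+7)+o(1)}.$$

For a generalized additive model with a smooth link, the rate is $n^{-1/2+o(1)}$ in every dimension. A tree with an observation in each leaf has at most $n$ leaves. When $\mu$ is uniform and $f$ is nondegenerate, Theorem 2(a) shows that its squared error is at least $c\,n^{-2/d}$. So for $d\ge5$ the MAP list beats every such tree by a power of $n$, even a tree chosen with knowledge of $f$.

Theorem 5 concerns the optimum of the objective, and it does not give a fast way to find that optimum. An efficient alternative is to fit an additive model and convert it with Lemma 3. For fixed $d$, the conversion takes time polynomial in $1/\varepsilon$.

## 6. Related Works and Discussion

Decision lists are due to Rivest (1987). Letham et al. (2015) introduced the Bayesian model, Yang et al. (2016) made its optimization fast, and Angelino et al. (2017) gave certifiably optimal lists for classification. Wang (2018) studies rules with set-valued conditions as a way of shortening models.

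Tan, Agarwal and Yu (2022) proved that honest trees have risk at least of order $n^{-2/(d+2)}$ on additive models. Theorem 2(a) is a version of their volume argument, included for comparison. Other ways around the limits of a single tree change the form of the model, for instance to a sum of trees (Tan, Singh et al., 2022) or a branching program (Mansour and McAllester, 2002). In a list, each prediction still comes from one conjunction and one number.

For Boolean features, short DNF formulas that require large trees are classical. O'Donnell and Wimmer (2007) showed that DNF formulas of size $2^{O(\sqrt d)}$ approximate the majority function at any fixed accuracy. Those results concern growing $d$. We are not aware of an earlier result in which lists improve the exponent of $\varepsilon$ for smooth functions. Davydov (2012) obtained the exponent $(d+1)/2$ with convex cells, by slicing each cell of a grid across the gradient. Theorems 1(b) and 3 follow his two-scale scheme, with Lemma 3 in place of oblique cuts.

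The closest antecedent of Lemma 1 is a construction of Alon, Moitra and Sudakov (2013), which builds on Fox and Loh (2012). They use the geometry of digit vectors to cover almost all edges of a complete graph with $N^{1+o(1)}$ induced matchings. Some edges must be omitted in that setting. Lemma 1 uses the order of the rules to cover every input, and it handles any number of summands. For $d=2$, its leaves taken in reverse are ordered induced matchings of the kind studied by Behnezhad and Ghafari (2024) and Pratt (2025).

In communication complexity, lists of two-party rectangles are called overlays. Lemma 4 below is the known large-rectangle argument for them (Impagliazzo and Williams, 2010; Papakonstantinou, Scheder and Song, 2014). Abelson (1980) used the rank of a mixed Hessian to bound communication by smooth real-valued messages. When $B_{ST}$ is square, its determinant is the rotational curvature of Phong and Stein (1986). The proof of Theorem 5 follows the minimum description length method of Barron and Cover (1991).

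Three gaps remain. The exponents in Theorem 4 differ by a factor of about four. Its upper bound says nothing near the exceptional set. Its lower bound is for uniform error, and we do not know whether it holds in mean square.

## Conclusion

Rule lists and decision trees differ in capacity by a power of $\varepsilon$ on every nondegenerate $C^2$ function. For trees the exponent is the number of features. For lists it is governed by the interaction rank, and it equals one on additive models. Our constants grow quickly with $d$ and our value sets are irregular, so the constructed lists are not meant to be read by a person. The results identify what a list learner must allow in order to converge faster than trees: long antecedents and conditions with many intervals. They also quantify how much those intervals buy.

## Appendix A. Proof of Theorem 1

Cut $[0,1]$ into $N=\lceil C_1/\varepsilon\rceil$ equal bins, where $C_1\ge1$ is a large constant. Let $\bar x_i$ be the midpoint of the bin containing $x_i$. Group the bins into at most $2N/k$ blocks of at most $k$ consecutive bins. The products of blocks form at most $(2N/k)^d$ cells.

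In case (a), let $\bar G(x)=\sum_ig_i(\bar x_i)$. For large $C_1$ we have $|f-\psi(\bar G)|\le\varepsilon/2$.

In case (b), let $\psi$ be the identity. On each cell, let $\bar G(x)$ be the first-order Taylor polynomial of $f$ at the center of the cell, evaluated at $\bar x$. Since $k\le\varepsilon^{-1/2}$, for large $C_1$ we have

$$|f-\bar G|\le C\big((k/N)^2+1/N\big)\le\varepsilon/2.$$

In both cases $\bar G$ is additive on each cell, where it ranges over an interval of length $O(k\varepsilon)$. Apply Lemma 3 with $\tau=c\,\varepsilon$, and apply $\psi$ to the outputs. This gives $O(k\Lambda(k))$ rules with error at most $\varepsilon$ on the cell. Intersect each antecedent with the cell. Every condition is then a union of at most $k$ bins.

Concatenate the lists of all the cells, and make the last rule the default. The total length is $O\big((N/k)^dk\Lambda(k)\big)$, as claimed. $\square$

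## Appendix B. Proof of Theorem 2

Fix a cube $Q$ on which $c_0\le|\partial_if|\le C_0$ for all $i$, where $c_0>0$. On any axis-parallel segment in $Q$, and for any $\theta$ and $\tau$,

$$\text{the set where }|f-\theta|\le\tau\text{ has length at most }2\tau/c_0. \tag{1}$$

**Part (a).** A leaf meets $Q$ in a product set $A=\prod_iA^i$. Choose $i$ with $|A^i|\ge|A|^{1/d}$. By (1), the integral of $(f-\theta)^2$ over each fiber of $A$ in direction $i$ is at least $c_0^2|A^i|^3/12$. Hence

$$\int_A(f-\theta)^2\ge c_0^2|A|^{1+2/d}/12.$$

Summing over the $m$ leaves and using convexity gives $\varepsilon^2\ge c\,m^{-2/d}$.

**Part (b).** Divide $Q$ into $J^d$ open cubes of side $\delta$, and set $\tau=c_0\delta/(4d)$. We use three terms.

- A rule with output $\theta$ is *relevant* to a cube if $|f-\theta|\le\tau$ somewhere in the cube.
- A *corner* of a rule with antecedent $a$ is a point whose $i$-th coordinate is an endpoint of one of the intervals of $a^i$, for every $i$.
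- A cube is *spoiled* if it contains a corner of a rule that is relevant to it.

A rule of cardinality below $d$ spoils nothing, because its corners lie on the boundary of $[0,1]^d$. The corners of any other rule lie in at most $(2k)^{d-1}$ columns of cubes in direction $d$. Throughout a cube to which the rule is relevant, $|f-\theta|\le\tau+dC_0\delta$. By (1), each column contains $O(1)$ such cubes. So if there are fewer than $cJ^dk^{1-d}$ rules of cardinality $d$, at least half of the cubes are unspoiled.

Consider an unspoiled cube. For each relevant rule there is a direction $i$ in which the side of the cube contains no endpoint of $a^i$. Assign one such direction to the rule. A segment crossing the cube in direction $i$ obeys a rule with direction $i$ either everywhere or nowhere. Hence at most one rule with direction $i$ captures any point of the segment. By (1), that rule has error at most $\tau$ on at most a $1/(2d)$ fraction of the segment.

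Every point with error at most $\tau$ is captured by a relevant rule. Summing over the $d$ directions, the error exceeds $\tau$ on at least half of the cube. If half of the cubes are unspoiled, it follows that $\int(f-h)^2\ge|Q|\tau^2/4$. Taking $J=\lfloor c'/\varepsilon\rfloor$ with $c'$ small makes this exceed $\varepsilon^2$. So there are at least $cJ^dk^{1-d}$ rules of cardinality $d$. $\square$

## Appendix C. Proof of Theorem 3

Apply Lemma 3 to each $G_j$ with $\tau=\sqrt\varepsilon$ and $t=O(\varepsilon^{-1/2})$, and nest the $r$ lists using Lemma 2. Each resulting leaf has a vector $u$ with $\|G(x)-u\|_\infty\le\sqrt\varepsilon$ throughout the leaf. By clipping, we may take $u$ in the box. On that leaf,

$$f(x)=F(u)+\nabla F(u)\cdot(G(x)-u)+O(\varepsilon).$$

The first two terms form an additive function of $x$. On the leaf, its values lie in an interval of length $O(\sqrt\varepsilon)$. One more use of Lemmas 3 and 2, with $\tau=\varepsilon$ and $t=O(\varepsilon^{-1/2})$, gives error $O(\varepsilon)$.

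Each of the $r+1$ stages multiplies the length by $O(\varepsilon^{-1/2}\Lambda(1/\varepsilon))$. Rescaling $\varepsilon$ by a constant finishes the proof. $\square$

## Appendix D. Proof of Theorem 4

### D.1 The Lower Bound

We show that a short list is constant on a large rectangle, while $f$ is nearly constant only on small ones.

**Lemma 4.** *Write a cube as $Q_S\times Q_T$, for a partition $S,T$ of the features. Every list with $m$ rules on this cube has a leaf containing a set $A\times B$ with $|A|\ge|Q_S|/(2m)$ and $|B|\ge|Q_T|/(2m)$.*

**Proof.** Write the antecedents as $A_j\times B_j$. Start with $Y=Q_S$ and $Z=Q_T$, and go down the list. If $|A_j\cap Y|<|Q_S|/(2m)$, delete $A_j$ from $Y$. Otherwise, if $|B_j\cap Z|<|Q_T|/(2m)$, delete $B_j$ from $Z$. Otherwise, stop.

Less than half of either side is ever deleted, so we stop at or before the default rule. At that point no earlier antecedent meets $Y\times Z$. So rule $j$ captures $(A_j\cap Y)\times(B_j\cap Z)$. $\square$

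We use the following theorem of Hörmander (1973); see also Stein (1993, Chapter IX, Section 1). Let $\Phi$ be real and smooth, and let $\chi$ be smooth with compact support in $\mathbb R^\kappa\times\mathbb R^\kappa$. Suppose that $\det(\partial^2\Phi/\partial\xi\,\partial\zeta)\ne0$ on that support. Then, for $\omega\ge1$ and $g_1,g_2\in L^2(\mathbb R^\kappa)$,

$$\Big|\iint e^{\mathrm i\omega\Phi(\xi,\zeta)}\chi(\xi,\zeta)\,g_1(\xi)g_2(\zeta)\,d\xi\,d\zeta\Big|\le C\omega^{-\kappa/2}\|g_1\|_2\|g_2\|_2. \tag{2}$$

The constant depends only on $\chi$, a lower bound on the absolute value of the determinant, and bounds on finitely many derivatives of $\Phi$ near the support. It is therefore uniform over compact smooth families of phases.

**Proof of Theorem 4(a).** Let $\kappa=\kappa(x^0)$, which we may assume is positive, and choose $S,T$ attaining it. Introduce two scalar variables $\alpha,\beta$ and the phase

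$$\Phi_\theta\big((\alpha,x_S),(\beta,x_T)\big)=\alpha\beta\,(f(x)-\theta).$$

At $\alpha=\beta=1$, $x=x^0$ and $\theta=f(x^0)$, its mixed Hessian between $(\alpha,x_S)$ and $(\beta,x_T)$ is $B_{ST}(x^0)$. Choose a nonsingular $\kappa\times\kappa$ submatrix. It remains nonsingular nearby.

Let $\xi$ and $\zeta$ be the row and column variables of this submatrix. Treat $\theta$ and the remaining variables as parameters. Apply (2) to indicator functions, with $\chi=1$ near the base point. Then integrate over the remaining row and column variables, using the Cauchy–Schwarz inequality. We obtain a cube $Q_S\times Q_T\subset Q$ around $x^0$, an interval $I\subset[1/2,2]$ around $1$, and an open interval $\Theta$ around $f(x^0)$, such that

$$\Big|\int_{I\times A}\int_{I\times B}e^{\mathrm i\omega\Phi_\theta}\Big|\le C\omega^{-\kappa/2}\sqrt{|A||B|} \tag{3}$$

for all $A\subset Q_S$, $B\subset Q_T$ and $\theta\in\Theta$. Shrink the cube so that $f$ maps it into a compact subset of $\Theta$.

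Now take a list with $m$ rules and uniform error at most $\varepsilon$, and restrict it to this cube. Let $A\times B$ come from Lemma 4, and let $\theta$ be the output of that leaf. For small $\varepsilon$ we have $\theta\in\Theta$. With $\omega=1/(4\varepsilon)$, we have $|\omega\Phi_\theta|\le1$ on the domain of integration. So the left side of (3) is at least $\cos(1)\,|I|^2|A||B|$. It follows that

$$c\,m^{-2}\le|A||B|\le C\varepsilon^{\kappa}.\qquad\square$$

### D.2 The Upper Bound

The plan is to find a few statistics $u(x)$ such that $f$ is additive on each level set of $u$. The list locates $u(x)$ by a contracting iteration, and then evaluates $f$ with one more addition.

Let $\rho(x)$ be the largest rank of $H_{ST}(x)$ over disjoint sets $S,T$. Then $\rho(x)\le\kappa(x)$. For disjoint nonempty $S,T$, set

$$u_{ST}=(x_S,\ x_T,\ \nabla_Sf,\ \nabla_Tf).$$

Let $U$ be the set of points near which $\rho$ and the ranks of all the Jacobians $Du_{ST}$ are constant. A bounded, integer-valued, lower semicontinuous function is locally constant on a dense open set. So $U$ is dense and open. If $f$ is analytic, each rank is maximal outside the zero set of a nonzero analytic function, so $U$ has full measure.

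Fix $x^0\in U$ and let $\rho=\rho(x^0)$. If $\rho=0$, then $f$ is additive on a cube around $x^0$, and Lemma 3 gives the result. Otherwise, choose disjoint sets $S,T$ of $\rho$ features each, with $H_{ST}(x^0)$ invertible. Let $P$ be the set of remaining features. Write $p=\nabla_Sf$, $q=\nabla_Tf$, and

$$u=(x_S,x_T,p,q)\in\mathbb R^{4\rho}.$$

**Lemma 5.** *There are smooth functions $w_i$ and $V_i$, defined near $(u(x^0),x_i^0)$ with values in $\mathbb R$ and $\mathbb R^{4\rho}$, and a smooth invertible matrix $R(x)$, such that near $x^0$*

$$\partial_if(x)=w_i(u(x),x_i),\qquad\partial_iu(x)=R(x)\,V_i(u(x),x_i)\qquad(i=1,\dots,d).$$

**Proof.** Since $\partial p/\partial x_T=H_{ST}$ is invertible, $(x_S,p,x_P)$ is a local coordinate system. Let $i\ne j$ belong to $P$. In these coordinates, the derivative of $\partial_if$ with respect to $x_j$ is

$$H_{ij}-H_{iT}H_{ST}^{-1}H_{Sj}.$$

This is the Schur complement of $H_{ST}$ in $H_{S\cup\{i\},\,T\cup\{j\}}$. That matrix has rank at most $\rho$ near $x^0$, because its row and column sets are disjoint. So the Schur complement vanishes. Hence $\partial_if=\varphi_i(x_S,p,x_i)$ for a smooth function $\varphi_i$. Exchanging $S$ and $T$ gives $\partial_if=\tilde\varphi_i(x_T,q,x_i)$ as well.

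Return to the original coordinates. Equality of mixed partial derivatives gives, for $i\in P$,

$$\partial_ip=\nabla_S(\partial_if)=H_{ST}\nabla_q\tilde\varphi_i,\qquad\partial_iq=\nabla_T(\partial_if)=H_{TS}\nabla_p\varphi_i .$$

For $i\in P$, take $w_i=\varphi_i$ and $V_i=(0,0,\nabla_q\tilde\varphi_i,\nabla_p\varphi_i)$. For $i\in S\cup T$, let $w_i$ be the coordinate of $u$ that equals $\partial_if$, and let $V_i$ be the unit vector for the coordinate $x_i$ of $u$. The identities then hold with

$$R=\begin{pmatrix}I&0&0&0\\0&I&0&0\\H_{SS}&H_{ST}&H_{ST}&0\\H_{TS}&H_{TT}&0&H_{TS}\end{pmatrix}.$$

This matrix is block triangular with invertible diagonal blocks. $\square$

**Lemma 6.** *There is a cube $Q$ centered at $x^0$ with the following property. For each $y\in Q$ there are an additive function $f_y$ and a map $u_y$ with additive coordinates such that, for all $x\in Q$,*

$$\|u(x)-u_y(x)\|\le C\,\|x-y\|\,\|u(x)-u(y)\|,\qquad|f(x)-f_y(x)|\le C\,\|u(x)-u(y)\|^2 .$$

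**Proof.** Define

$$u_y(x)=u(y)+R(y)\sum_i\int_{y_i}^{x_i}V_i(u(y),s)\,ds,\qquad f_y(x)=f(y)+\sum_i\int_{y_i}^{x_i}w_i(u(y),s)\,ds .$$

By the constant rank theorem, a small neighborhood of $x^0$ has a smooth bi-Lipschitz chart onto a product of two balls, in which $u$ is a bi-Lipschitz function of the first factor alone. Take $Q$ inside this neighborhood.

Let $\delta=\|u(x)-u(y)\|$, and note that $\delta=O(\|x-y\|)$. Join $y$ to $x$ by moving in a straight line in the second factor, and then in the first.

On the first leg, $u=u(y)$. Lemma 5 gives $df=df_y$ there. It also gives $0=du=R\sum_iV_i\,dx_i$ along the leg. Since $R$ is invertible, $du_y=0$ along the leg as well. So $u-u_y$ and $f-f_y$ both vanish at the end of the first leg.

The second leg has length $O(\delta)$. Along it, $\|u-u(y)\|=O(\delta)$, and the distance to $y$ is $O(\|x-y\|)$. By Lemma 5, $\|\nabla(f-f_y)\|=O(\delta)$ and $\|D(u-u_y)\|=O(\|x-y\|)$ there. Integrating gives both bounds. $\square$

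**Proof of Theorem 4(b).** Take $Q$ from Lemma 6. Fix $\gamma\in(0,1)$, put $\sigma=\varepsilon^\gamma$, and let $\varepsilon$ be small. Begin with a list whose leaves are $O(\sigma^{-d})$ boxes of diameter at most $\sigma$. On each of them, the image of $u$ has diameter at most $C_1\sigma$, for a large constant $C_1$.

Suppose the image of $u$ has diameter at most $\delta$ on every current leaf. In each nonempty leaf, choose a point $y$. By Lemma 6, on this leaf $\|u-u_y\|\le C\sigma\delta$, and hence $\|u_y-u(y)\|\le2\delta$. Refine the leaf by applying Lemma 3 to each of the $4\rho$ coordinates of $u_y$, with $\tau=\sigma\delta$ and $t=4/\sigma$. On every new leaf, the image of $u$ has diameter at most $C_1\sigma\delta$. By Lemma 2, the length grows by a factor of at most $\sigma^{-4\rho-o(1)}$.

Perform $J=\lceil1/(2\gamma)\rceil$ such rounds. The diameter of the image is then at most $(C_1\sigma)^{J+1}=o(\sqrt\varepsilon)$. Choose $y$ in each nonempty leaf once more. Lemma 6 gives $|f-f_y|\le\varepsilon/2$ on the leaf. In particular, the values of $f_y$ on the leaf lie in a fixed bounded interval. A last use of Lemma 3, with $\tau=\varepsilon/2$, gives error at most $\varepsilon$ and multiplies the length by at most $\varepsilon^{-1-o(1)}$.

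The exponent of $1/\varepsilon$ in the total length is at most

$$d\gamma+4\rho\gamma J+1+o(1)\le2\rho+1+(d+4\rho)\gamma+o(1).$$

The cube $Q$ does not depend on $\gamma$. Let $\gamma\to0$ and use $\rho\le\kappa(x^0)$. $\square$

## Appendix E. Proof of Theorem 5

In this appendix, $m$ counts the non-default rules and $\|\cdot\|$ is the norm of $L^2(\mu)$. For a function $g$ with values in $(0,1)$, let $\mathcal L(g)$ be the probability of the observed labels when $P(y=1\mid x)=g(x)$.

**Bounds on the posterior.** Since $\lambda\le1$ and $m!\le M^m$, the definition of the prior gives

$$e^{-1}(c\lambda/M^2)^m\le\mathrm{Prior}\le\lambda^m, \tag{4}$$

where $c$ depends only on $d$ and $\eta$. Let $g$ assign arbitrary probabilities to the leaves of a list, and let $\hat g$ assign the posterior means. We claim that

$$(n+1)^{-(m+1)}\mathcal L(g)\le W\le\mathcal L(\hat g). \tag{5}$$

It suffices to check one leaf. Put $l(\theta)=\theta^{n_1}(1-\theta)^{n_0}$ and $w=\int_0^1l$. The left inequality follows from $\binom{n_0+n_1}{n_1}l(\theta)\le1$. For the right one, $l/w$ is the posterior density and $\log l$ is concave. So at the posterior mean $\hat\theta$,

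$$\log l(\hat\theta)\ge\int\frac lw\log l=\log w+\int\frac lw\log\frac lw\ge\log w .$$

**A good list in the pool.** Apply Theorem 3 to $F(G(\bar x))$ with $\varepsilon=1/N$, where $\bar x$ is the vector of bin midpoints. By the last sentence of Lemma 3, all conditions are unions of bins. Remove empty and repeated antecedents, and end the list at the first antecedent equal to $\mathcal X$. Clip the outputs to $[\inf f,\sup f]$.

This gives a list $g^*$ over $\mathcal A_N$ with $m^*\le N^{(r+1)/2+o(1)}$ rules and $\sup|f-g^*|=O(1/N)$. Both functions are bounded away from $0$ and $1$, so

$$\mathbb E\log\frac{\mathcal L(f)}{\mathcal L(g^*)}=O(n/N^2). \tag{6}$$

**Comparison.** Let $\mathcal G$ consist of all lists over $\mathcal A_N$ whose outputs have the form $(a+1)/(b+2)$ with integers $0\le a\le b\le n$. This family contains $\hat f$. By the choice of $\lambda$,

$$\sum_{g\in\mathcal G}\lambda^{m(g)/2}\le\sum_{m\ge0}M^m(n+1)^{2m+2}\lambda^{m/2}=2(n+1)^2 .$$

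For $s,t\in[0,1]$ we have $\sqrt{st}+\sqrt{(1-s)(1-t)}\le1-(s-t)^2/2$. So every fixed $g$ satisfies

$$\mathbb E\sqrt{\mathcal L(g)/\mathcal L(f)}\le e^{-n\|g-f\|^2/2}.$$

Bounding the term for $\hat f$ by the sum over $\mathcal G$ gives

$$\mathbb E\left[e^{n\|\hat f-f\|^2/2}\sqrt{\lambda^{m(\hat f)}\mathcal L(\hat f)/\mathcal L(f)}\right]\le2(n+1)^2. \tag{7}$$

The MAP list has posterior at least that of $g^*$. By (4) and (5),

$$\lambda^{m(\hat f)}\mathcal L(\hat f)\ge e^{-1}(c\lambda/M^2)^{m^*}(n+1)^{-(m^*+1)}\mathcal L(g^*).$$

Insert this in (7), take logarithms, and apply Jensen's inequality and (6). Since $\log M=O(N)$, we obtain

$$\mathbb E\|\hat f-f\|^2\le C\left(\frac{(m^*+1)(N+\log n)}{n}+\frac1{N^2}\right).$$

With $N=\lceil n^{2/(r+7)}\rceil$, both terms are at most $n^{-4/(r+7)+o(1)}$. $\square$
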